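# The Number of Convexity-Preserving Programs Needed to Remove Stair-Casing in Mean Filtering

Claude

*Autonomous unpublished manuscript*

**Abstract.** A concave penalty on the jumps of a signal can suppress the false change points that $\ell_1$ mean filtering creates between two jumps of equal sign. If the overall program must stay convex, only a little concavity is allowed. More is allowed once the program is restricted to the jumps it has found, so the program can be tightened and solved again. This paper determines what $m$ such rounds achieve. For a staircase with $k$ jumps and segments of length $L$ in unit Gaussian noise, and for each fixed $m$, the jump size that is necessary and sufficient for exact recovery has order $L^{1/(2^{m+1}-2)}\sqrt{\ln k}$. The exponents are thus $1/2,\,1/6,\,1/14,\,1/30,\dots$ They are attained by exponential penalties with explicit scales, and no choice of convexity-preserving concave penalties with a common slope at zero improves them. After $\log_2\ln L+O(1)$ rounds, the method recovers jumps of the smallest order that any estimator can locate exactly. For such jumps, order $\ln\ln L$ rounds are also necessary.

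## I. Introduction

Mean filtering is the estimation of a piecewise constant signal from noisy samples. Its standard convex formulation penalizes the $\ell_1$ norm of the first differences. Rojas and Wahlberg [2] proved that this estimator places false change points (CPs) between consecutive jumps of the same sign. This is the stair-casing problem.

Malek-Mohammadi, Rojas and Wahlberg [1] address it with a concave penalty that is mild enough to keep the whole objective convex. Similar penalties appear in [3], and the principle goes back to [4], [5]. The experiments in [1] show exact recovery once the jumps are very large. The accompanying guarantee assumes an inequality that involves the unknown minimizer, so it does not give the required jump size.

In their analysis, the authors of [1] note that restricting the program to a smaller support can only increase the eigenvalue that limits the concavity. One may therefore solve the program, keep only the jumps it found, increase the concavity, and solve again. For general sparse least squares, this is the iterative maximally sparse convex method of Selesnick and Bayram [6], who evaluated it numerically. We ask: *does this iteration remove stair-casing, and how many rounds does it need?* We know of no earlier recovery threshold or lower bound on the number of rounds for it.

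### A. Contribution

Let $L$ be the length of the longest segment and $k$ the number of CPs, and put
$$a_m=L^{1/(2^{m+1}-2)}. \tag{1}$$

1. We give explicit scales that preserve strict convexity on any support. The first round is then the estimator used in the experiments of [1].
2. We prove that $m$ rounds recover any sign pattern exactly once the jumps exceed a constant times $a_m\sqrt{\ln k}$, for a suitable regularization parameter. The bound is nonasymptotic and uniform in $m$.
3. For each fixed $m$, we prove a lower bound of the same order on staircases. It allows the penalties to change with the position, the round and the data.
4. For small jumps, our rule takes $(1+o(1))\log_2\ln L$ rounds, and every rule takes at least $\frac18\log_2\ln L$.

Other modifications of $\ell_1$ mean filtering use adaptive or position-dependent weights [7], [8], preconditioning [9], post-processing [10], or nonseparable penalties [11]. Combinatorial criteria attain optimal localization rates under weaker assumptions than ours [12]. Our lower bounds do not apply to those methods. They measure the cost of preserving convexity with separable penalties.

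### B. Notations and Outline

We observe $\mathbf y=\mathbf x^*+\mathbf w\in\mathbb R^n$, where the $w_i$ are independent standard Gaussian variables. For a signal $\mathbf x$, put $z_j=x_{j+1}-x_j$. The true CPs form the set $\tau=\operatorname{supp}(\mathbf z^*)$, and $a=\min_{j\in\tau}|z_j^*|$. The shortest segment has length $L_{\min}$. For $S\subseteq\{1,\dots,n-1\}$, let $\bar S=S\cup\{0,n\}$. The letter $C$ denotes an absolute constant that may change between occurrences. The positive constants $c_m,C_m,C_\gamma$ depend only on their subscripts.

Section II describes the algorithm, Section III states the guarantees and their converses, and Section IV concludes. All proofs are in the appendix.

## II. Description of the Algorithm

### A. Motivation

Given a candidate set $S$, consider
$$\min_{\mathbf x:\ \operatorname{supp}(\mathbf z)\subseteq S}\ \frac12\|\mathbf y-\mathbf x\|^2+\sum_{j\in S}\phi_j(|z_j|). \tag{2}$$

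**Definition 1.** Program (2) is *admissible* if

- each $\phi_j:[0,\infty)\to\mathbb R$ is continuously differentiable, concave and nondecreasing;
- the slopes $\phi_j'(0)$ have a common value $\lambda>0$;
- the objective is convex on the feasible subspace.

An *$m$-round scheme* starts from $S_0=\{1,\dots,n-1\}$. In round $r$, it takes a minimizer of an admissible program on $S_{r-1}$ and lets $S_r$ be its set of jumps. It *succeeds* if $S_m=\tau$.

The penalties and $\lambda$ may change between rounds, and may depend arbitrarily on $\mathbf y$ and even on $\mathbf x^*$. One-round schemes include $\ell_1$ mean filtering and the estimators of [1], [3]. The common slope is what makes the question meaningful, since slopes that depend on both position and data could simply impose the output of another estimator.

### B. The Core Idea

The following heuristic explains (1). Suppose that the nearest false candidate lies at distance $g$ from a true jump. Convexity then permits curvature of order $g$ at that jump, which lowers the slope of its penalty by about $ag$. A false jump survives only where the cumulative noise makes up this amount, and that takes about $(ag)^2$ samples.

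Each round therefore replaces $g$ by $(ag)^2$. Starting from $g=1$, the cleared distance reaches $L$ in $m$ rounds when $a\approx a_m$. The main difficulty in proving the converse is that false jumps also receive curvature, and they can amplify or eliminate one another.

### C. The Convexity Condition

For $j\in S$, let $j^-<j<j^+$ be its neighbors in $\bar S$, and put
$$h_j=\Big(\frac1{j-j^-}+\frac1{j^+-j}\Big)^{-1}. \tag{3}$$
We say that (2) has *margin* $\gamma\in[0,1)$ if
$$\lambda-\phi_j'(\xi)\le(1-\gamma)h_j\,\xi\qquad(j\in S,\ \xi\ge0). \tag{4}$$

**Theorem 1.** *Assume the first two conditions of Definition 1.*

*(a) If every function $\phi_j(\xi)+h_j\xi^2/4$ is convex, then (2) is strictly convex and has margin $1/2$.*

*(b) If (2) is convex, then it has margin $0$.*

Part (a) is an explicit instance of the diagonal lower bounds that [6] computes by semidefinite programming. Applying it to the exponential penalty of [1] gives the following scheme.

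**Algorithm 1.** Input: $\mathbf y,\lambda,m$. For $r=1,\dots,m$:

1. Compute (3) on $S_{r-1}$ and set
$$\sigma_j=2\lambda/h_j,\qquad \phi_j(\xi)=\lambda\sigma_j\big(1-e^{-\xi/\sigma_j}\big). \tag{5}$$
2. Let $\widehat{\mathbf x}^{(r)}$ be the minimizer of (2) on $S_{r-1}$, and let $S_r=\operatorname{supp}(\widehat{\mathbf z}^{(r)})$.

**Remark 1.** In the first round, $\sigma_j=4\lambda$. This is the choice in [1], whose regularization parameter is our $\lambda/n$.

## III. Theoretical Analysis

The first result holds for every sign pattern.

**Theorem 2.** *If $\lambda\le aL_{\min}/16$, then for every $m\ge1$ Algorithm 1 satisfies*
$$P\{\operatorname{sgn}\widehat{\mathbf z}^{(m)}\ne\operatorname{sgn}\mathbf z^*\}\le 20(k+1)\exp\Big(-\frac{a^2}{1152\,a_m^2}\Big)+2(k+1)\exp\Big(-\frac{\lambda^2}{32L}\Big). \tag{6}$$

For the converses, a *staircase* is a signal with $k\ge2$ jumps, all equal to $a\ge22$, and $k+1$ segments of length $L$. Let $P_m$ be the (outer) probability that at least one $m$-round scheme succeeds.

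**Theorem 3.** *For every staircase and every $m\ge1$:*

*(a) $P_m\le 8e^{-a^2/32}+C^m(a/a_m)^{100^{-m}}$.*

*(b) If $L\ge C_m$, then $P_m\le\exp\big(-k\,e^{-C_m(1+a^2/a_m^2)}\big)$.*

A positive margin gives a much better dependence on $m$.

**Theorem 4.** *Fix $\gamma\in(0,1)$ and a staircase with $L\ge100$. With probability at least $1-8e^{-a^2/32}-C/\ln L$, the following holds for all $m$. If an $m$-round scheme with margin $\gamma$ in every round succeeds, then*
$$a\ge a_m\exp\big(-C_\gamma(\ln\ln L)^2\big).$$

Together, these theorems answer our question.

**Corollary 1.** *Consider a staircase.*

*(a) Fix $m$, and let $L\ge C_m$ and $0<\alpha\le1/2$. Algorithm 1 with $\lambda=\sqrt{32L\ln(4(k+1)/\alpha)}$ succeeds with probability at least $1-\alpha$ if $a\ge C a_m\sqrt{\ln(k/\alpha)}$. No $m$-round scheme does so if $a\le c_m a_m\sqrt{\ln(k/\alpha)}$.*

*(b) Fix $k$, and let $L,a\to\infty$ with $\ln a=(\ln L)^{o(1)}$. With probability tending to one:*

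- *Algorithm 1 with $\sqrt L\ll\lambda\le aL/16$ first succeeds after $(1+o(1))\log_2\ln L$ rounds;*
- *every scheme with a fixed positive margin needs at least $(1-o(1))\log_2\ln L$ rounds;*
- *every scheme needs more than $\frac18\log_2\ln L$ rounds.*

**Remark 2.** If $2^m\ge1+\log_2L$, then $a_m^2\le2$, and the first term in (6) only requires $a\ge C\sqrt{\ln(k/\alpha)}$. No estimator improves this order uniformly over signals. Indeed, move each CP of a staircase by one sample, independently with probability $1/2$. Exact recovery then amounts to $k$ independent Gaussian tests, and its probability is at most $\Phi(a/2)^k$, where $\Phi$ is the standard normal distribution function.

## IV. Conclusion

Each new convexity-preserving program roughly squares the distance around a true jump that is free of false ones. This gives the thresholds $L^{1/2},L^{1/6},L^{1/14},\dots$, and no admissible choice of penalties improves them. The results concern exact minimizers, and the constants have not been optimized. For schemes without a margin, the best constant in front of $\log_2\ln L$ lies between $1/8$ and $1$, and we have not determined it.

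## Appendix

*Further notations.* Let $Y,W,\widehat X$ be the partial sums of $\mathbf y,\mathbf w,\widehat{\mathbf x}$, and let $\bar y_{(p,q]}$ denote an average over $(p,q]$. For $p<j<q$ and a sequence $G$, put
$$\theta=\frac{j-p}{q-p},\qquad h=\frac{(j-p)(q-j)}{q-p},\qquad [G]=(1-\theta)G_p+\theta G_q,$$
$$\Delta=\Delta(p,j,q)=[Y]-Y_j=h\big(\bar y_{(j,q]}-\bar y_{(p,j]}\big). \tag{7}$$
Within one segment, $\Delta=[W]-W_j$.

If $G$ is a standard Brownian motion or a Brownian bridge, the classical line-crossing formulas give
$$P\{G_\ell\ge u+s\ell\text{ for some }\ell\}\le e^{-2us}\qquad(u,s>0). \tag{8}$$
Taking $u=\delta/2$, with $s=\delta/(2g)$ or $s=\delta/2$, yields
$$P\{\max_{\ell\le g}|G_\ell|\ge\delta\}\le2e^{-\delta^2/(2g)},\qquad P\{\max_{\ell\ge1}|G_\ell|/\ell\ge\delta\}\le2e^{-\delta^2/2}. \tag{9}$$

### A. Proof of Theorem 1

(a) Let the two blocks adjacent to $j\in S$ have lengths $\ell,\ell'$ and values $c,c'$. Then
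$$\ell c^2+\ell'c'^2=h_jz_j^2+\frac{(\ell c+\ell'c')^2}{\ell+\ell'}.$$
Sum over $j$. It follows that $2\|\mathbf x\|^2-\sum h_jz_j^2$ is the sum of these fractions and of the squared norms of the first and last blocks. This form vanishes only at $\mathbf x=\mathbf 0$. The objective is one quarter of this form, plus an affine function, plus the convex functions $\phi_j(|z_j|)+h_jz_j^2/4$. It is therefore strictly convex. Monotonicity of $\phi_j'(\xi)+h_j\xi/2$ gives the margin.

(b) Let $\mathbf d$ equal $-h_j/\ell$ and $h_j/\ell'$ on the two blocks, and zero elsewhere. Its jump at $j$ is $1$, and $\|\mathbf d\|^2=h_j$. Take $\mathbf x$ with $z_j=0$ and all other jumps in $S$ larger than $T$. Along $\mathbf x+\xi\mathbf d$, $0\le\xi\le T$, those jumps stay positive, so their penalties are concave in $\xi$. Hence $\phi_j(\xi)+h_j\xi^2/2$ is convex on $[0,T]$ for every $T$. This gives (4) with $\gamma=0$. ∎

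### B. A Basic Inequality

Let $\widehat{\mathbf x}$ minimize an admissible program on $S$ with margin $\gamma\ge0$. Call $j$ a *rise* if $\widehat z_j>0$, and a *fall* if $\widehat z_j<0$. As in [2], we use the cumulative residual $u=\widehat X-Y$.

Perturbing $\widehat{\mathbf x}$ by constants and by single steps shows that $u_0=u_n=0$, that $|u_j|\le\lambda$ on $S$, and that $u_j=\operatorname{sgn}(\widehat z_j)\phi_j'(|\widehat z_j|)$ at jumps. Thus $v=\lambda-u$ satisfies
$$0\le v\le2\lambda\ \text{ on }\bar S,\qquad v_j\ge\lambda\ \text{ at falls},\qquad v_j\le\min\{\lambda,(1-\gamma)h_j\widehat z_j\}\ \text{ at rises}. \tag{10}$$
We use two symmetries. Negating the data exchanges rises and falls. Negating the data and reversing time, which we call *reflection*, preserves rises and reverses $v$ in time.

**Lemma 1.** *Let $j$ be a rise, and let $p<j<q$ lie in $\bar S$ with no fall in $(p,q)$. Then*
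$$h\widehat z_j-v_j+[v]\le\Delta. \tag{11}$$
*In particular, $0\le[v]\le\Delta$ and $\gamma v_j\le(1-\gamma)\Delta$.*

*Proof.* Since $\widehat{\mathbf x}$ is nondecreasing on $(p,q]$, we have $[\widehat X]-\widehat X_j\ge h\widehat z_j$. Substituting $\widehat X=Y+\lambda-v$ gives (11). The other claims follow from (10) and $h\ge h_j$. ∎

Suppose that $\tau\subseteq S$ and that a rise $j$ lies strictly inside a segment $(s,t]$. Let $p$ be the last fall in $(s,j)$, or $s$ if there is none. Let $q$ be the first fall in $(j,t)$, or $t$ if there is none. We call $(p,q)$ the *run* of $j$. Lemma 1 is applied to the run unless stated otherwise.

### C. Proof of Theorem 2

Define three maxima, each taken over all segments $(s,t]$:

- $\omega$ is the maximum of $|W_q-W_p|$ for $p,q\in[s,t]$.
- $\zeta$ is the maximum of $|\bar w_{(p,q]}|$ for $s\le p<q\le t$ with $p\in\tau$ or $q\in\tau$.
- $\omega(g)$ is the maximum of $|W_j-W_i|$ and $|\Delta(s,j,t)|$ for $i\in\{s,t\}$ and $j\in(s,t)$ with $|j-i|\le g$.

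Within a segment $|\Delta|\le\omega$, and so $\omega(g)\le\omega$. Put $g_r=2^ra_m^{2^{r+1}-2}$. Then $g_0=1$, $g_m>L$ and $g_{r-1}^2/g_r=2^{r-2}/a_m^2$. We work on the event
$$\omega<\lambda/2,\qquad\zeta\le a/24,\qquad\omega(g_r)<ag_{r-1}/16\quad(1\le r\le m). \tag{12}$$
By (9), its complement has probability at most
$$2(k+1)e^{-\lambda^2/(32L)}+4ke^{-a^2/1152}+8(k+1)\sum_{r\ge1}E^{2^{r-1}},\qquad E=e^{-a^2/(1024a_m^2)}.$$
If $E\le1/2$, this is at most the bound in (6). Otherwise that bound exceeds one.

Consider a round on a set $S\supseteq\tau$, and a false rise $j$ in $(s,t)$. Lemma 1 gives $[v]<\lambda/2$. By (10), the two ends of its run cannot both be falls in $(s,t)$. Moreover,
$$q<t\ \Rightarrow\ p=s,\ j-s<t-j;\qquad\quad p>s\ \Rightarrow\ q=t,\ j-s>t-j. \tag{13}$$

*Step 1: True jumps survive.* Let $z_s^*>0$, let $(s,t]$ be the next segment, and put $\mathbf e=\widehat{\mathbf x}-\mathbf x^*$. For $s<i\le t$,
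$$\bar e_{(s,i]}=\bar w_{(s,i]}+\frac{v_s-v_i}{i-s}\ge-\zeta-\frac{v_i}{i-s}.$$
Let $i$ be the first rise in $(s,t)$, or $i=t$ if there is none. Then $e_{s+1}\ge\bar e_{(s,i]}$. There are three cases.

- If $i=t$, then $v_i/(i-s)\le2\lambda/L_{\min}$.
- If $i<t$ and there is a fall in $(s,i)$, then (13) gives $i-s>L_{\min}/2$. Since $v_i\le\lambda$, the same bound holds.
- Otherwise the run of $i$ starts at $s$. Lemma 1 with $\gamma=1/2$ gives $v_i\le\theta(W_q-W_s)-(W_i-W_s)\le2\zeta(i-s)$.

Hence $e_{s+1}\ge-3\zeta-2\lambda/L_{\min}\ge-a/4$. By reflection, $e_s\le a/4$, so $\widehat z_s\ge a/2$. Negative true jumps are handled by negation.

*Step 2: False jumps recede.* Assume that in round $r$ every point of $S\setminus\tau$ is at distance at least $g_{r-1}$ from $\tau$. Then $h_t\ge\min\{g_{r-1},L_{\min}\}/2$ for $t\in\tau$. Use Step 1, (5), the inequality $1-e^{-\xi}\ge\min\{\xi,1\}/2$, and $aL_{\min}\ge16\lambda$. They give
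$$\lambda-|u_t|\ge\delta:=\min\{\lambda/2,\ ag_{r-1}/16\}\qquad(t\in\bar\tau).$$
By (12), $\omega(g_r)<\delta$.

Let $j$ be a false rise in $(s,t)$. If its run is $(s,t)$, then $\Delta(s,j,t)\ge[v]\ge\delta$, so $j$ is farther than $g_r$ from both ends. If $q<t$, then $p=s$, and
$$W_s-W_j=\Delta-\theta(W_q-W_s)\ge(1-\theta)\delta+\theta(\lambda-\omega)\ge\delta.$$
With (13), this gives $t-j>j-s>g_r$. The case $p>s$ and the case of a false fall are symmetric.

By induction, every point of $S_m\setminus\tau$ is farther than $g_m>L$ from the ends of its segment. No such point exists, and Step 1 gives the signs. ∎

### D. Four Auxiliary Lemmas

Consider a staircase. Shift indices so that an interior segment is $(0,L]$, and set $W_0=0$. Lemmas 2–4 are deterministic and need only $a\ge1$. They concern one round with input $S$ and output $S'\supseteq\tau$. A scheme that loses a true CP has already failed.

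On $[0,L]$, define
$$D_\ell=\frac\ell LW_L-W_\ell,\qquad H=D+v.$$
Then $D$ is a Brownian bridge sampled at the integers, and $\Delta=D_j-[D]$. Since $H+\widehat X$ is affine,
$$2H_j-H_{j-1}-H_{j+1}=\widehat z_j.$$
Reflection replaces $\ell$ by $L-\ell$ in $D$, $v$ and $H$, which gives two *orientations*. We assume that
$$|W_{i+\ell}-W_i|\le a|\ell|/4\qquad(i\in\{0,L\},\ |\ell|\le L). \tag{14}$$
By (9), this fails with probability at most $8e^{-a^2/32}$.

**Lemma 2.** *(a) If $S$ meets $(0,g]$ and $g\le L/6$, then $0$ is a rise, and every rise $j\in[0,g]$ has $v_j\le5ag$ and $H_j\le6ag$.*

*(b) Every rise $j\le L/2$ with $j^->0$ has $v_j\le2(j/j^-)\Delta$.*

*Proof.* (a) If $0$ were a fall, Lemma 1 for the negated data would give $\Delta(0^-,0,0^+)\le0$. But (7) and (14) make this quantity positive. Since $0\in S'$, it is a rise.

For a rise $j\in[0,g]$, we have $h_j\le g$. Let $p$ be the last fall in $(-L,j)$, or $-L$ if there is none. Let $q$ be the first fall in $(j,L)$, or $L$ if there is none. Dividing (11) by $h$ gives
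$$\widehat z_j\le\bar y_{(j,q]}-\bar y_{(p,j]}+\frac{v_j-v_p}{j-p}+\frac{v_j-v_q}{q-j}.$$
A fraction whose endpoint is a fall is nonpositive, so the two fractions total at most $3v_j/L$. Multiply by $h_j\le L/6$ and use $v_j\le h_j\widehat z_j$ to get
$$v_j\le2h_j\big(\bar y_{(j,q]}-\bar y_{(p,j]}\big).$$
The signal contributes at most $a$ to the difference of averages. For $i\in\{p,q\}$, we have $|W_i-W_j|\le a(|i-j|+2j)/4$ and $h_j\le\min\{g,|i-j|\}$. Each noise average, multiplied by $h_j$, is therefore at most $3ag/4$ in absolute value. Thus $v_j\le5ag$. Finally, $|D_j|\le aj/2$.

(b) Let $(p,q)$ be the run of $j$. If $p>0$ or $q<2j$, then the ends of the run that are falls carry weight at least $1/2$ in $[v]$. Hence $v_j\le\lambda\le2[v]\le2\Delta$.

Otherwise $p=0$ and $h\ge j/2$. In this case
$$\frac1{h_j}-\frac1h\ge\frac1{j-j^-}-\frac1j\ge\frac{j^-}{j^2}.$$
So (10) and (11) give $\Delta\ge(h/h_j-1)v_j\ge v_jj^-/(2j)$. ∎

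Part (b) says that a nearby candidate on the left acts as a margin. To keep track of candidates at distance about $b^2$ from $0$, put
$$\nu_b(\ell)=b+\ell/b,\qquad\psi_S(b)=\max_{\ell\in S\cap[0,L]}D_\ell/\nu_b(\ell).$$
If $\psi_S(b)>0$, then $S$ contains a false CP.

**Lemma 3.** *Suppose that $\psi_S(b)\ge\epsilon>0$ and $v_0,v_L<\epsilon b$. Then some rise $j\in(0,L)$ has $H_j\ge\epsilon\nu_b(j)$. For this $j$:*

*(i) If $\lambda\le\epsilon b/2$, then $\psi_{S'}(b)\ge\epsilon/2$.*

*(ii) If $v_j\le A\Delta$ with $A\ge1$, and $D_\ell\ge-\lambda/2-\epsilon\ell/(4Ab)$ for all $\ell$, then $\psi_{S'}(b)\ge\epsilon/(6A)$.*

*Proof.* The sequence $H-\epsilon\nu_b$ is negative at $0$ and $L$. It is nonnegative somewhere, because $H\ge D$ on $S$. Its first maximizer $j$ has $2H_j>H_{j-1}+H_{j+1}$, and so is a rise. Claim (i) follows from $v_j\le\lambda$.

For (ii), we have $D_\ell+v_\ell/2\ge-\epsilon\ell/(4Ab)$ at both ends of the run. Indeed, at a fall $v_\ell\ge\lambda$, and at $0$ or $L$ we have $D_\ell=0$. Since $[v]\le\Delta$,
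$$v_j\le2A\big(\Delta-[v]/2\big)=2A\big(D_j-[D+v/2]\big)\le2AD_j+\frac{\epsilon j}{2b}.$$
Together with $D_j+v_j\ge\epsilon\nu_b(j)$, this gives $(1+2A)D_j\ge\epsilon\nu_b(j)/2$. ∎

Write $\mu(b,b')=\max\{b/b',b'/b\}$. A *gauge of exponent $\eta$* is a function $R:(0,\infty)\to[16,\infty)$ such that $R(b')\le R(b)\mu(b,b')^\eta$ for all $b,b'$. For such a function, $bR(b)^s$ is nondecreasing in $b$ whenever $|s|\eta\le1$.

We call $S$ *$(R,B)$-deep* if the following two conditions hold in both orientations:
$$|D_\ell|\le R(b)\nu_b(\ell)\qquad(0\le\ell\le L,\ b\ge1), \tag{15}$$
$$\psi_S(b)\ge1/R(b)\qquad(B\le b\le\sqrt L). \tag{16}$$
Taking $b=\sqrt j$ in (15) gives $|D_j|\le2R(\sqrt j)\sqrt j$ and $\Delta(p,j,q)\le4R(\sqrt j)\sqrt j$.

**Lemma 4.** *Let $R$ be a gauge of exponent $\eta\le10^{-3}$, and let $S$ be $(R,B)$-deep with $B\ge1$. If*
$$aB^2R(B)^{10}R(B')^{58}\le B'\le\sqrt L, \tag{17}$$
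*then $S'$ is $(R^{100},B')$-deep.*

*Proof.* Put $g=B^2R(B)^{10}$. By (17), $g\le L/6$ and $B\le\sqrt L$. By symmetry, it suffices to prove (16) for $S'$ in one orientation.

*Step 1: Candidates occur at all scales.* Let $B\le b\le\sqrt L$, let $\ell$ attain $\psi_S(b)$, and put $\mu=\mu(b,\sqrt\ell)$. Since $\nu_b(\ell)\ge\mu\sqrt\ell$, conditions (15) and (16) give $\mu\le2R(b)^2\mu^\eta$. Hence $\mu\le R(b)^3$. In particular, $S$ meets $(0,g]$.

Now let $j\in S\cap(g,L/2]$, and put $c=\sqrt j$ and $b=c/R(c)^4$. Since $c\ge BR(B)^5$, monotonicity gives $b\ge B$. Also $R(b)^3<R(c)^4$. The candidate $\ell$ found above thus satisfies $c/R(c)^8\le\sqrt\ell<c$. Therefore $j/j^-\le R(\sqrt j)^{16}$.

*Step 2: Amplification is bounded.* By Lemma 2(b), every rise $j\in(g,L/2]$ satisfies
$$v_j\le2R(\sqrt j)^{16}\Delta,\qquad H_j\le R(\sqrt j)^{18}\sqrt j. \tag{18}$$
By reflection and monotonicity, the second bound holds for all rises in $(g,L-g)$. By Lemma 2(a), all other rises in $[0,L]$, including $0$ and $L$, have $H_j\le6ag$.

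*Step 3: Scales far from $\lambda$ persist.* Fix $b$ and write $\rho=R(b)$. Assume that
$$b/\rho>6ag,\qquad b\rho^{20}\le\sqrt{L/2},\qquad\lambda\notin(b\rho^{-2},\,b\rho^{22}). \tag{19}$$
We show that $\psi_{S'}(b)\ge\rho^{-19}$. Lemma 3 applies with $\epsilon=1/\rho$. If $\lambda\le b\rho^{-2}$, part (i) suffices, so let $\lambda\ge b\rho^{22}$.

The rise $j$ given by that lemma has $H_j>6ag$, so it lies in $(g,L-g)$. By (18), $\mu=\mu(b,\sqrt j)$ satisfies $\mu\le\rho^{19}\mu^{18\eta}$, whence $\mu\le\rho^{20}$. It follows that $j\le L/2$ and $R(\sqrt j)\le\rho^{1.02}$. Thus $v_j\le A\Delta$ with $A=\rho^{17}$. Condition (15) at scale $b\rho^{20}$ gives
$$|D_\ell|\le b\rho^{21.02}+\frac{\ell}{b\rho^{18.98}}\le\frac\lambda2+\frac{\epsilon\ell}{4Ab}.$$
Part (ii) now yields $\psi_{S'}(b)\ge1/(6\rho^{18})\ge\rho^{-19}$.

*Step 4: All scales persist.* Let $B'\le b\le\sqrt L$ and $\rho=R(b)$. By (17) and monotonicity, $b\rho^{-57}>6ag$. Put $b_1=b\rho^{-25}$ and $b_2=b\rho^{-55}$. Then $R(b_i)\le\rho^{1.055}$, so both scales satisfy the first two conditions in (19).

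The intervals that they exclude for $\lambda$ are disjoint, since one lies above $b\rho^{-28}$ and the other below $b\rho^{-31}$. Step 3 therefore applies to at least one $b_i$ and gives $\psi_{S'}(b_i)\ge\rho^{-21}$. As $\nu_b\le\rho^{55}\nu_{b_i}$, we conclude that $\psi_{S'}(b)\ge\rho^{-76}\ge\rho^{-100}$. ∎

**Lemma 5.** *Let $R$ be a gauge of exponent at most $1$, and let $B\ge4$. Put $\Sigma=\sum_{1\le2^i\le\sqrt L}1/R(2^i)$. Then $S_0$ is $(R,B)$-deep with probability at least $1-C(1/B+\Sigma)$.*

*Proof.* Let $b\in[1,\sqrt L]$ be a power of two. By (8), the bound $|D|\le R(b)\nu_b/8$ fails with probability at most $2e^{-R(b)^2/32}\le C/R(b)$.

For a standard Gaussian walk, $P\{\max_{\ell\le N}W_\ell<x\}\le C(1+x)/\sqrt N$ for all $x>0$ [13, Sec. 5.1]. On $[0,L/2]$, the law of the bridge has density at most $\sqrt2$ with respect to that of the walk. Hence, for $b\ge2$,
$$P\{\psi_{S_0}(b)<8/R(b)\}\le P\Big\{\max_{\ell\le b^2/2}D_\ell<16b/R(b)\Big\}\le C\Big(\frac1b+\frac1{R(b)}\Big).$$
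Sum the first estimate over all these $b$, and the second over those exceeding $B/2$, in both orientations.

Rounding a scale down to a power of two changes each of $\nu_b$ and $R(b)$ by a factor of at most two. This proves (15) and (16) for $b\le\sqrt L$. For larger $b$, the last dyadic scale $b_*$ gives $|D_\ell|\le R(b_*)b_*\le R(b)b$. ∎

### E. Proof of Theorem 3

Put $B_r=a_m^{2^r-1}$ for $1\le r\le m$. Then $B_1=a_m$, $B_m=\sqrt L$, and $B_r=a_mB_{r-1}^2$ for $r\ge2$.

*Claim.* Suppose that $a\ge1$, that (14) holds, and that $S_0$ is $(R,B_0)$-deep for a gauge of exponent at most $10^{-2m-1}$. If
$$1\le B_0\le K,\qquad \max_{0\le r\le m}R(B_r)\le K,\qquad aK^{100^m}\le a_m, \tag{20}$$
then every $m$-round scheme fails.

To see this, note that a successful scheme has $S_r\supseteq\tau$ for all $r$. By (20), Lemma 4 applies in round $r$ with the gauge $R^{100^{r-1}}$ and the scales $B_{r-1},B_r$. So $\psi_{S_m}(\sqrt L)>0$, which contradicts $S_m=\tau$.

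For $K\ge16$, take $B_0=K$, $\eta=10^{-2m-2}$, and
$$R(b)=K\min_{0\le r\le m}\mu(b,B_r)^\eta.$$
Summing geometric series gives $\Sigma\le C(m+1)/(\eta K)$. By Lemma 5, $S_0$ is $(R,K)$-deep with probability at least $1-C^m/K$.

(a) Choose $K=(a_m/a)^{100^{-m}}$ and apply the claim. If $K<16$, the asserted bound is trivial for $C\ge16$.

(b) Let $\mathcal G$ be the set of noise vectors on $(-L,2L]$ for which $S_0$ is $(R,K)$-deep and (14) holds with $a/8$ in place of $a/4$. Since $a\ge22$, we can fix $K$, depending only on $m$, so that $\Sigma\le1$ and $P(\mathcal G)\ge1/2$. Put
$$T=\max\{1,\ K^{4\cdot100^m}a/a_m\}.$$
For $L\ge C_m$, we have $T\le a/8$.

Let $M_0=M_L=0$, and otherwise let $M_\ell=\sqrt d/R(\sqrt d)$ with $d=\min\{\ell,L-\ell\}$. The derivative of $\sqrt\xi/R(\sqrt\xi)$ is at most $1/(\sqrt\xi R(\sqrt\xi))$ in absolute value, almost everywhere. Hence
$$\sum_{\ell=1}^L(M_\ell-M_{\ell-1})^2\le2+2\int_1^L\frac{d\xi}{\xi R(\sqrt\xi)^2}\le C(1+\Sigma)\le C.$$
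Let $\mathcal G'$ be the translate of $\mathcal G$ obtained by subtracting $TM$ from $W$ on $[0,L]$. The Gaussian likelihood ratio of this shift has second moment at most $e^{CT^2}$. By the Cauchy–Schwarz inequality, $P(\mathcal G')\ge\frac14e^{-CT^2}$.

On $\mathcal G'$, condition (14) holds because $M_\ell\le d$ and $T\le a/8$. Moreover $D=D^0+TM$, where $D^0$ satisfies (15) and (16). We check that $D/T$ satisfies both conditions with the gauge $R^4$. Condition (15) follows from $0\le M\le\nu_b$. For (16), fix $b\in[K,\sqrt L]$ and put $\rho=R(b)$.

- If $T\le16\rho^2$, then $D\ge D^0$ gives $\max_\ell D_\ell/(T\nu_b(\ell))\ge1/(16\rho^3)\ge\rho^{-4}$.
- If $T>16\rho^2$, take $\ell=\lfloor b^2/2\rfloor$. Then $M_\ell\ge\nu_b(\ell)/(8\rho)$, so $D_\ell/(T\nu_b(\ell))\ge1/(8\rho)-\rho/T\ge\rho^{-4}$.

Dividing the data by $T$ maps schemes to schemes, with $\phi_j(\xi)$ replaced by $\phi_j(T\xi)/T^2$. The claim applies to the rescaled data, with jump $a/T$, gauge $R^4$, and $K^4$ in place of $K$. Thus all schemes fail on $\mathcal G'$.

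Finally, the staircase contains $\lfloor(k+1)/3\rfloor\ge k/4$ disjoint triples of consecutive segments, and their events $\mathcal G'$ are independent. So $P_m\le\exp(-ke^{-CT^2}/16)$, which proves (b). ∎

### F. Proof of Theorem 4

Let $K=(\ln L)^2$. Apply Lemma 5 with the constant gauge $K$. With the stated probability, (14) holds and $S_0$ is $(K,K)$-deep. Consider a successful scheme with slopes $\lambda_1,\dots,\lambda_m$. We may assume that $m\le\log_2\ln L$, since otherwise $a_m\le e<a$. Put
$$\epsilon_r=(\gamma/6)^r/K,\qquad Q=8K^2/(\gamma\epsilon_m).$$
Then $\ln Q\le C_\gamma\ln\ln L$.

Call $b$ *free* if no $\lambda_r$ lies in $(b/Q,bQ)$. For any $\xi>0$, one of the $m+1$ numbers $\xi,\xi Q^2,\dots,\xi Q^{2m}$ is free. We can therefore choose free scales with
$$K\le b_0\le Q^{2m+1},\qquad aQ^3b_{r-1}^2\le b_r\le aQ^{2m+3}b_{r-1}^2\quad(1\le r\le m).$$
These inequalities give $b_m\le(aQ^{6m+5})^{2^m-1}$.

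Suppose that $aQ^{6m+5}\le a_m$, so that $b_m\le\sqrt L$. We show by induction on $r$ that, in both orientations,
$$\psi_{S_r}(b_i)\ge\epsilon_r\qquad(r\le i\le m).$$
For $r=0$, this is (16). Assume it for $r-1$. A point $\ell$ attaining $\psi_{S_{r-1}}(b_{r-1})$ satisfies $\epsilon_m\ell/b_{r-1}\le2K\sqrt\ell$. Thus $0<\ell\le Q^2b_{r-1}^2\le L/6$. In round $r$, Lemma 2(a) then gives
$$v_0,v_L\le5aQ^2b_{r-1}^2<\epsilon_{r-1}b_i\qquad(i\ge r).$$

Apply Lemma 3 with $\epsilon=\epsilon_{r-1}$ and $b=b_i$. If $\lambda_r\le b/Q$, part (i) applies. Otherwise $\lambda_r\ge bQ$. In that case Lemma 1 gives $v_j\le\Delta/\gamma$, and (15) at scale $4Kb/(\gamma\epsilon)$ gives $|D_\ell|\le\lambda_r/2+\gamma\epsilon\ell/(4b)$. So part (ii) applies with $A=1/\gamma$. This completes the induction.

At $r=m$ we obtain a false CP, which is a contradiction. Hence $a>a_mQ^{-6m-5}\ge a_m\exp(-C_\gamma(\ln\ln L)^2)$. ∎

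### G. Proof of Corollary 1

(a) For large $C$, the stated $\lambda$ is at most $aL/16$, and each term in (6) is at most $\alpha/2$.

Conversely, suppose that $P_m\ge1-\alpha$. Theorem 3(a) gives $a\ge c_ma_m$. Theorem 3(b) gives $C_m(1+a^2/a_m^2)\ge\ln(k/(2\alpha))\ge\frac12\ln(k/\alpha)$. Together, these prove the lower bound.

(b) Theorem 2 with $m=\lceil\log_2(1+\log_2L)\rceil$ gives the upper bound on the number of rounds. By Theorem 4, success with margin $\gamma$ requires
$$2^{m+1}\ge\frac{\ln L}{\ln a+C_\gamma(\ln\ln L)^2}=(\ln L)^{1-o(1)}.$$
This applies in particular to Algorithm 1, which has margin $1/2$.

For arbitrary schemes, take $m=\lfloor\frac18\log_2\ln L\rfloor$. For large $L$,
$$100^{-m}\ln(a_m/a)\ge\tfrac14\,200^{-m}\ln L\ge\tfrac14(\ln L)^{0.04}.$$
Hence $P_m\to0$ by Theorem 3(a). Schemes with fewer rounds are covered as well. Almost surely the means of adjacent segments differ, so a successful scheme can be extended by $\ell_1$ rounds with small $\lambda$ without changing its support. ∎
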